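# Counting Blind Jumps: How a Memoryless Oracle Gives the Round Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a batch of statistical queries advance a learner by only one closure wave? Anonymous (2026) proved that recovering the support of a fixed product junta in $R$ batches has query–precision cost $q/\tau^2=\Theta(n^{\mathrm{BLeap}_R})$. We give a shorter, self-contained proof of both bounds under the same hypotheses. The oracle expands each expectation into orthogonal components and deletes the small terms. Bessel's inequality limits how many terms can survive, and an induction removes one batch at a time. The argument needs no tensor basis, conditional second-moment estimate, or coupling of ideal and actual transcripts. It also shows that the hard oracle can be memoryless and the same for every round budget.

## 1 Introduction

A statistical-query (SQ) learner can use coordinates it has already found to shorten its search for the others. Leap complexity measures this effect under unlimited adaptivity (Abbe et al., 2023; Joshi et al., 2024). The main theorem of Anonymous (2026, Theorem 2.2) measures it for every finite number of batches. We call that paper *the source*, and we reprove its theorem.

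The proof rests on one expansion. If an injection $\iota$ hides $P$ relevant coordinates among $n$, then every query $\phi$ satisfies

$$\mathbb E_{\nu^\iota}\phi=\mathbb E_{\nu_0}\phi+\sum_{U\in\mathcal C}\lambda_U\,\langle\phi,e_{\iota|_U}\rangle. \tag{1}$$

Here $\mathcal C$ is the family of detectable sets, the weights $\lambda_U$ are positive constants, and the unit vector $e_{\iota|_U}$ depends only on where $U$ is placed.

The learner queries these unit vectors. The adversary returns (1) with its small terms deleted. On a suitable grid of targets the vectors are orthonormal, so a query has a large coefficient on only $O(\tau^{-2})$ of them. A query therefore amounts to $O(\tau^{-2})$ guesses, and a guess at $k$ unknown coordinates is correct for an $O(n^{-k})$ fraction of the targets.

### 1.1 Results and contributions

**Theorem 1.1 (Rounds against a memoryless oracle, informal).** *Fix a fully detectable link with square-integrable likelihood ratio, and let $k=\mathrm{BLeap}_R$.*

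(i) *At constant tolerance, $O(n^k)$ queries in $R$ batches recover the support.*

(ii) *Each target has a legal oracle whose answer depends only on the current query. Against these oracles, every randomized $R$-batch learner with $q$ queries has worst-case success probability $O\big(1/n+q/(\tau^2n^k)\big)$.*

These statements give the source's theorem, restated below as Theorem 2.2. Our contribution is the proof of (ii), together with the restriction to memoryless oracles. Part (i) is a streamlined form of the source's enumeration. Only elementary facts about $L_2$ spaces are assumed. Appendix A applies the same induction to the source's explicit bound for hidden-rung staircases.

## 2 Links, Queries, and Carriers

### 2.1 The fixed-link interface

Sample spaces are standard Borel. The *link* is a known law $\rho$ of $(Y,Z_1,\dots,Z_P)$, with $Z\sim\mu_x^P$ and label marginal $\rho_y$. A *target* is an injection $\iota:[P]\hookrightarrow[n]$. Under its law $\nu^\iota$, the input is $X\sim\mu_x^n$ and the label is drawn from $\rho_{Y|Z}$ at $Z=(X_{\iota(1)},\dots,X_{\iota(P)})$. The learner must output the set $\iota([P])$.

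Put $\nu_0=\rho_y\otimes\mu_x^n$. A *query* is any $\phi\in L_2(\nu_0)$, and norms and inner products of queries refer to this space. An oracle is *legal* at tolerance $\tau>0$ if each answer lies within $\tau\|\phi\|$ of $\mathbb E_{\nu^\iota}\phi$. It may depend on the target and on the query history.

An $R$-batch learner submits at most $R$ lists of queries, and fixes each list before seeing any of its answers. We make the learner halt if it is about to exceed its query or batch budget, or if it receives answers on which it is undefined. This changes no legal run, and the budgets then hold for every sequence of answers.

A nonempty $U\subseteq[P]$ is *detectable* (Joshi et al., 2024) if

$$\mathbb E_\rho\Big[T(Y)\prod_{i\in U}T_i(Z_i)\Big]\ne0 \tag{2}$$

for some $T\in L_2(\rho_y)$ and some mean-zero $T_i\in L_2(\mu_x)$. Let $\mathcal C$ be the family of these sets.

### 2.2 Closure waves and the round law

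Think of $A\subseteq[P]$ as the *carrier*, the set of latent coordinates already located. One wave of width $k$ enlarges it to

$$\Gamma_k(A)=A\cup\bigcup\{U\in\mathcal C:|U\setminus A|\le k\}.$$

**Definition 2.1 (Batch-leap width; Anonymous, 2026).** When $\mathcal C$ covers $[P]$, set

$$\mathrm{BLeap}_R=\min\{k:\Gamma_k^{\circ R}(\varnothing)=[P]\}.$$

Since $\Gamma_0(A)=A$ and $\Gamma_P(\varnothing)=[P]$, the width lies between $1$ and $P$.

**Theorem 2.2 (General round law; Anonymous, 2026).** *Fix $P,R\ge1$ and a link $\rho$. Suppose that $\mathcal C$ covers $[P]$, and that $\rho$ has a density $L\in L_2(\zeta)$ with respect to $\zeta=\rho_y\otimes\mu_x^P$. Let $k=\mathrm{BLeap}_R$. For some positive $C,c_0,c_1,n_0$ depending only on $(P,R,\rho)$, the following hold whenever $n\ge n_0$.*

- *Some deterministic $R$-batch learner finds $\iota([P])$ with at most $Cn^k$ queries of tolerance $c_0$.*
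- *If a randomized $R$-batch learner makes at most $q$ queries of tolerance $\tau$, and finds $\iota([P])$ with probability at least $2/3$ for every target and every legal oracle, then $q/\tau^2\ge c_1n^k$.*

These hypotheses remain in force through Section 4.

## 3 Main Results

### 3.1 Product structure: placements become unit vectors

A *placement* is an injection $\pi:U\hookrightarrow[n]$ whose domain $U$ belongs to $\mathcal C$. The next lemma is the classical Hoeffding decomposition, applied to $L$.

**Lemma 3.1 (Placement expansion).** *There are weights $\lambda_U>0$ for $U\in\mathcal C$, depending only on $\rho$, and a mean-zero unit vector $e_\pi\in L_2(\nu_0)$ for each placement $\pi$, such that (1) holds for all $\iota$ and $\phi$. Placements with different images have orthogonal vectors.*

*Proof.* For $U\subseteq[P]$, let $W_U\subseteq L_2(\zeta)$ be the closed span of the products $T(y)\prod_{i\in U}T_i(z_i)$ with square-integrable factors and mean-zero $T_i$. If $U\ne V$, integrating a coordinate that lies in exactly one of them shows that $W_U\perp W_V$. Indicators of measurable rectangles span a dense subspace of $L_2(\zeta)$. Each lies in $\sum_UW_U$, as we see by splitting every $z$-factor into a constant and a mean-zero part. Hence $L_2(\zeta)=\bigoplus_UW_U$, and we may write $L=\sum_UL_U$ with $L_U\in W_U$.

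We have $L_\varnothing=1$ because $\rho$ and $\zeta$ have the same label marginal. The expectation in (2) is the inner product of $L$ with a product spanning $W_U$. So, for nonempty $U$, we have $L_U\ne0$ exactly when $U\in\mathcal C$. For a placement $\pi$ with domain $U$, put

$$\lambda_U=\|L_U\|_{L_2(\zeta)},\qquad e_\pi(y,x)=\lambda_U^{-1}L_U\big(y,(x_{\pi(i)})_{i\in U}\big).$$

Renaming coordinates preserves norms. Thus $e_\pi$ is a unit vector in the space $W_{\pi(U)}$ defined in the same way inside $L_2(\nu_0)$. These spaces are again orthogonal to each other and to the constants. Finally, the density of $\nu^\iota$ with respect to $\nu_0$ is

$$L(y,x_{\iota(1)},\dots,x_{\iota(P)})=1+\sum_{U\in\mathcal C}\lambda_Ue_{\iota|_U}(y,x).$$

Taking the inner product with $\phi$ gives (1). □

### 3.2 Thresholding: a query becomes a short list of guesses

Let $\Lambda=\sum_{U\in\mathcal C}\lambda_U$. Call a placement $\pi$ *heavy for $\phi$* if $|\langle\phi,e_\pi\rangle|>\tau\|\phi\|/\Lambda$. For the target $\iota$, define the oracle

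$$O_\iota(\phi)=\mathbb E_{\nu_0}\phi+\sum_{U\in\mathcal C:\ \iota|_U\text{ heavy for }\phi}\lambda_U\langle\phi,e_{\iota|_U}\rangle. \tag{3}$$

The terms deleted from (1) total at most $\sum_U\lambda_U\tau\|\phi\|/\Lambda=\tau\|\phi\|$ in absolute value. Hence $O_\iota$ is legal.

Assume $n\ge P$, and fix disjoint sets $I_1,\dots,I_P\subseteq[n]$ of size $m=\lfloor n/P\rfloor$. Call a target or placement *aligned* if it sends every $i$ in its domain into $I_i$. An aligned map is determined by its image, so the vectors of the aligned placements are orthonormal. Bessel's inequality $\sum_{\pi\text{ aligned}}\langle\phi,e_\pi\rangle^2\le\|\phi\|^2$ then gives

$$\#\{\text{aligned placements heavy for }\phi\}\le\Lambda^2/\tau^2. \tag{4}$$

### 3.3 Round elimination: one batch, one wave

An *$A$-cell* is the set of all aligned targets with a given restriction to $A\subseteq[P]$. It has $m^{P-|A|}$ members. A deterministic learner *solves* $\iota$ if it outputs $\iota([P])$ when run against $O_\iota$.

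**Proposition 3.2 (Round elimination).** *Let $k\ge1$ and $r\ge0$, and suppose that $\Gamma_{k-1}^{\circ r}(A)\ne[P]$. In any $A$-cell, a deterministic $r$-batch learner with at most $q$ queries solves at most a fraction*

$$\frac1m+q\varepsilon,\qquad\text{where }\ \varepsilon=\frac{\Lambda^2}{\tau^2m^k}.$$

*Proof.* We use induction on $r$. If $r=0$, the output is fixed. Since $A\ne[P]$, the cell has at least $m$ members, and their images are distinct. At most one is solved.

Let $r\ge1$ and $B=\Gamma_{k-1}(A)$. The first batch is a fixed list of $q_1$ queries. Call a target in the cell *lucky* if it extends a placement that is heavy for one of these queries and whose domain is not contained in $B$. By the definition of $B$, such a domain has at least $k$ elements outside $A$. The placement is therefore extended by at most a fraction $m^{-k}$ of the cell. By (4), the lucky targets form at most a fraction $q_1\varepsilon$.

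Split the $A$-cell into $B$-cells, and consider one that contains an unlucky target. For unlucky targets, every term kept in (3) during the first batch has $U\subseteq B$. All unlucky targets in this $B$-cell thus receive the same first answers. Hard-wire those answers into the learner. The result is an $(r-1)$-batch learner with at most $q-q_1$ queries. Because the oracles have no memory, it has the same output as the original learner on each of these unlucky targets.

Since $\Gamma_{k-1}^{\circ(r-1)}(B)\ne[P]$, the new learner solves at most a fraction $1/m+(q-q_1)\varepsilon$ of the whole $B$-cell. Averaging over the $B$-cells and adding the lucky targets proves the claim. □

## 4 Constructive Recovery and the Round Law

The vectors $e_\pi$ also serve as the learner's queries. Let $k=\mathrm{BLeap}_R$ and $\beta=\min_{U\in\mathcal C}\lambda_U$.

**Algorithm 4.1 (PlacementSearch).** Start with $K=\varnothing$. In each of $R$ batches, query $e_\pi$ for every placement $\pi$ with at most $k$ image points outside $K$. After the batch, add to $K$ the image of each $\pi$ whose answer exceeds $\beta/2$. Return $K$.

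*Proof of Theorem 2.2.* **Upper bound.** Take $c_0=\beta/3$. By (1) and orthogonality,

$$\mathbb E_{\nu^\iota}e_\pi=\begin{cases}\lambda_U&\text{if }\pi=\iota|_U,\\0&\text{if the image of }\pi\text{ is not contained in }\iota([P]).\end{cases}$$

So $K$ stays inside $\iota([P])$, and every queried restriction of $\iota$ is accepted. If $K\supseteq\iota(A)$ before a batch, then $\iota|_U$ is queried for each $U\in\mathcal C$ with $|U\setminus A|\le k$. Hence $K\supseteq\iota(\Gamma_k(A))$ after that batch, and $K=\iota([P])$ after $R$ batches.

To specify a queried placement, choose its domain and a $k$-set $F\subseteq[P]$ containing every coordinate that it sends outside $K$. There are at most $2^PP^k$ such choices. There are then at most $n^k$ choices for its values on $F$, and at most $P^{P-k}$ for its other values, since $|K|\le P$. Thus $C=R\,2^PP^P$ suffices.

**Lower bound.** Take $n_0=3P$, so that $m\ge3$ and $m\ge n/(2P)$. By the minimality of $k$, we have $\Gamma_{k-1}^{\circ R}(\varnothing)\ne[P]$. Apply Proposition 3.2 with $A=\varnothing$ for each value of the learner's coins, and average over the coins. The oracles $O_\iota$ are legal and do not depend on the coins, so

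$$\frac23\le\frac1{m^P}\sum_{\iota\text{ aligned}}\Pr(\text{the learner solves }\iota)\le\frac1m+\frac{q\Lambda^2}{\tau^2m^k}. \tag{5}$$

Therefore $q/\tau^2\ge m^k/(3\Lambda^2)\ge c_1n^k$, with $c_1=1/\big(3\Lambda^2(2P)^k\big)$. □

**Remark 4.2 (Unlimited adaptivity).** The second inequality in (5) holds for every learner within the budgets, which gives Theorem 1.1(ii). It contains no factor of $R$. For $k=\min_R\mathrm{BLeap}_R$, Proposition 3.2 applies with $A=\varnothing$ and every $r$. The same oracles therefore give the sequential, or Leap, lower bound.

## 5 Related Work and Scope

**Statistical queries and the source proof.** The SQ model is due to Kearns (1998). Joshi et al. (2024) introduced detectable sets and determined the nonadaptive and sequential exponents. The closure $\Gamma_k$, the width $\mathrm{BLeap}_R$, and the idea of following the failed closure of width $k-1$ belong to the source. Its proof is the only earlier one we know for intermediate $R$. Both proofs begin with the decomposition of Hoeffding (1948) and Efron & Stein (1981), which is the source's Lemma E.1. The later steps compare as follows.

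| Step in the source | Replacement here |
|---|---|
| Truncated probability laws (Lemma E.2) | Not needed |
| Tensor-index counts for random injections and a conditional second-moment bound (Lemmas E.3 and E.4) | Bessel's inequality (4) |
| An ideal interaction, coupled to a stateful legal oracle (Appendix E.4) | Formula (3), legal by the triangle inequality |
| Revealed coordinates and conditional uniformity along a filtration (Appendix E.5) | Induction on the number of batches |
| Retained assignments of latent roles in the algorithm (Appendix E.4) | A single set $K$ |

**Large coefficients and threshold oracles.** Bounding the number of orthogonal targets that correlate with one query is the classical SQ argument (Blum et al., 1994; Szörényi, 2009). Oracles that suppress a single small correlation appear in the nonadaptive lower bounds of Kasiviswanathan et al. (2011) and Daniely & Feldman (2019). Formula (3) applies their device to each component separately. An answer then depends on the target only through the heavy placements it extends, which is what lets the argument iterate. Scaling a threshold by a sum of component norms is familiar from Kushilevitz & Mansour (1993).

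**Partite targets and round elimination.** Planting one hidden element in each part of a known partition is a standard device; see Brennan & Bresler (2019) for an SQ example. Here it removes the correlations between different placements with the same image. Round elimination comes from communication complexity (Miltersen et al., 1998). We use its pattern of induction and none of its results.

**Scope.** Theorem 2.2 leaves $c_1$ unspecified, and the two proofs give different values. The source obtains $1/c_1=3\cdot2^{k+P}P!\,\|L\|^2$. Since $\Lambda^2\le2^P\|L\|^2$, ours satisfies $1/c_1\le3\cdot2^{k+P}P^k\|L\|^2$. For large $P$, this bound is better at small $k$ and worse at $k$ near $P$. The source's results on input dispersion and sample reuse do not depend on Theorem 2.2, and we do not revisit them. The source reports a Lean formalization of its lower-bound estimate; the present proof has not been formalized.

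## 6 Conclusion

Both halves of the round law follow from the expansion (1). Querying its components advances the carrier by one wave per batch. Deleting its small terms turns each query into at most $\Lambda^2/\tau^2$ guesses at aligned placements. Unless a guess locates $k$ new coordinates at once, a batch reveals nothing beyond the next wave of width $k-1$.

## A Round Elimination for the Rigid Staircase

This appendix is not needed for Theorem 2.2. It recovers the explicit lower bound in the source's Theorem 3.1, with the same constants.

### A.1 Expansion and ambient exponent

A target is now a chain $A_1\subset\dots\subset A_D\subseteq[n]$ with $|A_t|=bt$, and the task is to find $A_D$. The input $X$ is uniform on $\{\pm1\}^n$. The label is $a\chi_{A_T}(X)$ plus independent $N(0,\sigma^2)$ noise. Here $a\ne0$, $\sigma>0$, $\chi_S(x)=\prod_{j\in S}x_j$, and the unobserved index $T$ is uniform on $[D]$.

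The label marginal is the equal mixture of $N(a,\sigma^2)$ and $N(-a,\sigma^2)$. Relative to it, these two laws have densities $1\pm w$, where $w(y)=\tanh(ay/\sigma^2)$. Put $\beta_{\rm lr}=\|w\|$. The functions $e_S=w(y)\chi_S(x)/\beta_{\rm lr}$ are orthonormal, and under the target law

$$\mathbb E\phi=\mathbb E_{\nu_0}\phi+\frac{\beta_{\rm lr}}D\sum_{t=1}^D\langle\phi,e_{A_t}\rangle. \tag{6}$$

The detectable sets are thus the $D$ prefixes. A wave of width $k$ advances $\lfloor k/b\rfloor$ steps along the chain, so Theorem 2.2 gives the exponent $b\lceil D/R\rceil$.

### A.2 The binomial lower bound

**Proposition A.1 (Rigid lower bound; Anonymous, 2026).** *Let $n\ge2bD$, $1\le R\le D$, and $\ell=\lceil D/R\rceil-1$. Put*

$$M=\binom{n-b(R-1)\ell}{b(\ell+1)},\qquad g=\binom{n-bR\ell}{b(D-R\ell)}^{-1}.$$

*If a randomized $R$-batch learner with at most $q$ queries finds $A_D$ with probability at least $s$ for every target and every legal oracle, then $q/\tau^2\ge D(s-g)M/\beta_{\rm lr}^2$.*

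*Proof.* Note that $R\ell<D$. In batch $r$, let the oracle delete the terms $t>r\ell$ from (6) if their total is at most $\tau\|\phi\|$ in absolute value, and answer exactly otherwise. This oracle is legal and uses only the query and the batch number. An *$r$-cell* is the set of chains with prescribed $A_1,\dots,A_{r\ell}$. Put $\varepsilon=\beta_{\rm lr}^2/(D\tau^2M)$.

We first bound how often deletion fails, by the computation used in the source's Lemma F.4. Fix $1\le r\le R$, a nonzero query $\phi$, and an $(r-1)$-cell, and put $n'=n-b(r-1)\ell$. For $t>r\ell$, the set $A_t$ of a uniform chain in the cell is uniform among $\binom{n'}{j}$ sets, where $j=b(t-(r-1)\ell)$. Since $b(\ell+1)\le j\le n'/2$, this number is at least $M$. Different values of $t$ give sets of different sizes. By Bessel's inequality, the cell average of $\sum_{t>r\ell}\langle\phi,e_{A_t}\rangle^2$ is therefore at most $\|\phi\|^2/M$. When deletion fails, Cauchy–Schwarz shows that this sum exceeds $D\tau^2\|\phi\|^2/\beta_{\rm lr}^2$. So deletion fails on at most a fraction $\varepsilon$ of the cell.

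We claim that a deterministic learner using at most $q$ queries, all in batches $r+1,\dots,R$, succeeds on at most a fraction $g+q\varepsilon$ of any $r$-cell. For $r=R$, its output is fixed and $A_D$ is uniform among $1/g$ sets.

To pass from $r$ to $r-1$, suppose batch $r$ has $q_1$ queries. Outside a fraction $q_1\varepsilon$ of the $(r-1)$-cell, every deletion succeeds, and the answers then depend only on the target's $r$-cell. Hard-wire these answers and apply the claim in each $r$-cell, as in Proposition 3.2. The success fraction is at most $q_1\varepsilon+g+(q-q_1)\varepsilon$, which proves the claim.

Taking $r=0$ and averaging over the coins gives $s\le g+q\varepsilon$. □
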